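\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\V{\mathcal{V}}
\def\Y{\mathcal{Y}}
\def\ZZ{\mathcal{Z}}
\def\dd{\boldsymbol{d}}
\def\yy{\boldsymbol{y}}
\def\xend{\xi_{\mathrm{end}}}
\def\Pave{\textup{P$^{\mathrm{ave}}_{\mbox{\tiny no return}}$}}

\title{The price of accuracy in minimizing the average waiting time of a one-way shuttle service without return}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A fleet of $S$ shuttles of bounded capacity, each leaving once, must carry users whose arrivals are known beforehand. Daudet and Meunier minimize the maximum waiting time up to an error $\rho$ at a cost logarithmic in $1/\rho$, but their algorithm for the average waiting time has a cost polynomial in $1/\rho$. Is this difference unavoidable? We show that it is, under the Exponential Time Hypothesis (ETH), when the cumulative demand is a piecewise affine function given in the input. For some $\gamma>0$, instances of size $N$ cannot be solved within $\rho$ in time $O(N^{\gamma\log N}\rho^{-\gamma})$, even if the arrival rate stays within one percent of a constant. We also solve every piecewise affine instance exactly in time $N^{O(1)}S^{O(\log S)}$. Under ETH, the problem is thus neither polynomial nor NP-hard. Unconditionally, the optimal total waiting time, as a function of the closing time, can have $S^{\Omega(\log S)}$ quadratic pieces.
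\end{abstract}

\maketitle

\section{Introduction}

Motivated by the trucks queuing for the Channel tunnel, Daudet and Meunier~\cite{DM} asked how a given fleet of shuttles should be scheduled against a known demand. For shuttles that do not return, they obtained two quite different results. The maximum waiting time of $S$ shuttles can be minimized within $\rho$ in $O(S\log\frac1\rho)$ operations \cite[Theorem~1]{DM}. For the average waiting time, with an arrival rate bounded away from zero, a discretization gives an error $O(S^2/M)$ in $O(SM^3)$ operations \cite[Theorem~2]{DM}. The difference shows in their experiments: the first problem is solved at once, while an hour of computation can leave a gap of $5\%$ for the second. They also give an exact algorithm for step demands with no loading time \cite[Proposition~4]{DM}.

One could hope to remove the discretization. The variables are arranged along a path, the objective is submodular, and it is piecewise quadratic when the demand is piecewise affine. We determine how far this hope can be realized. With the demand as part of the input, and under ETH, the cost of an error $\rho$ on nearly uniform demands is polynomially related to
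$$\min\left(1/\rho,\;S^{\log S}\right),$$
up to a polynomial in the size of the input. Discretization is therefore optimal, up to a constant factor in the exponent, until the error becomes quasi-polynomially small. From there on, an exact algorithm that we describe takes over.

Dispatching vehicles against a continuous demand is a classical subject, see Newell~\cite{New}, Hurdle~\cite{Hur}, and Fan~\cite{Fan}. That literature describes optimal dispatch rates. We know of no earlier lower bound for the present problem, and of no exact algorithm for piecewise affine demands with a subexponential guarantee. Among neighbouring problems, continuous submodular functions can be minimized over a box by discretization~\cite{Bach}, and semidefinite relaxations of the quadratic case are studied in~\cite{BNW}. Del Pia and Khajavirad~\cite{DPK} solve box-constrained quadratic programs on forests in polynomial time, their value functions having linearly many pieces. Here, the capacity constraints couple consecutive variables, and they are responsible for the difference.

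The growth rate $n^{\Theta(\log n)}$ is familiar from parametric and time-dependent shortest paths~\cite{Gus,Car,FHS}. Our upper bound combines Gusfield's idea of cutting a path in the middle~\cite{Gus} with the monotonicity of minimizers due to Topkis~\cite{Top}. Our lower bound uses the encoding by congruences of Stockmeyer and Meyer~\cite{SM}, and a reduction of size $2^{O(\sqrt n)}$, as for other quasi-polynomial problems~\cite{MV,PY}. Two further ingredients are needed. The first is a recursive construction that multiplies the frequency of a periodic cost by $k$ with only five recursive calls. It is exact on the configurations that matter, so that errors do not accumulate; this is what gives a fixed power of $1/\rho$. The second is a way to hide this construction in an almost constant arrival rate.

\section{Model}

\subsection{The problem}
We keep the notation of~\cite{DM}. There are $S$ shuttles of capacity $C$. The amount of users arrived during $[0,t]$ is $D(t)$, where $D\colon[0,T]\to\R_+$ is nondecreasing and upper semicontinuous. We assume $0<D(T)\leq CS$, the second inequality being the condition for feasibility. Loading an amount $x$ of users takes a time $\nu x$, and starts after the last of them has arrived. The function $\bar\tau(y)=\inf\{t\colon D(t)\geq y\}$ is nondecreasing and lower semicontinuous \cite[Lemma~2]{DM}.

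A schedule consists of departure times $d_1\leq\cdots\leq d_S$ and of cumulative loads $0=y_0,y_1,\ldots,y_S=D(T)$. Writing $x_j=y_j-y_{j-1}$, it must satisfy $0\leq x_j\leq C$ and $d_j\geq\bar\tau(y_j)+\nu x_j$. Problem \Pave{} asks for a schedule minimizing
$$g^{\mathrm{ave}}(\dd,\yy)=\frac1{D(T)}\sum_{j=1}^S\int_{y_{j-1}}^{y_j}\big(d_j-\bar\tau(y)\big)\,dy.$$
The minimum is denoted by $OPT$. To \emph{solve an instance within $\rho$} is to compute a schedule of value at most $OPT+\rho$.

\subsection{The demand}
Throughout, $D(\cdot)$ is piecewise affine, possibly with jumps and constant parts. Our lower bounds hold for a much smaller class. Fix once and for all rational numbers $C_0>0$, $\nu_0\geq0$, $r>0$, and $\varepsilon\in(0,1)$. An instance is \emph{nearly uniform} if $C=C_0$, $\nu=\nu_0$, $D(0)=0$, and $D(\cdot)$ is continuous with all slopes in $[(1-\varepsilon)r,(1+\varepsilon)r]$. The results hold for every choice of these four numbers, on which hidden constants may depend.

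\subsection{Mathematical model}
The problem amounts to minimizing a Riemann sum of bounded mesh. Set
$$\varphi(y)=\bar\tau(y)+2\nu y\qquad\mbox{and}\qquad F_j(\yy)=\sum_{i=1}^jx_i\varphi(y_i).$$
For $0\leq y\leq\min(jC,D(T))$, let $\Y_j(y)$ be the set of sequences $0=y_0,\ldots,y_j=y$ with all $x_i$ in $[0,C]$. Let $V_j(y)$ be the minimum of $F_j$ on this set, which exists by lower semicontinuity. The next claim is a variant of \cite[Claim~2]{DM}.

\begin{claim}\label{cl:riemann}
For $\yy\in\Y_S(D(T))$, put $d_j=\bar\tau(y_j)+\nu x_j$. Then
\begin{equation}\label{eq:riemann}
D(T)\,g^{\mathrm{ave}}(\dd,\yy)=F_S(\yy)-\nu D(T)^2-\int_0^{D(T)}\bar\tau(y)\,dy.
\end{equation}
If $d_j-d_{j+1}>\nu\delta$ for some $\delta>0$, then decreasing $y_j$ by $\delta$ keeps $\yy$ in $\Y_S(D(T))$ and strictly decreases $F_S$. In particular, every minimizer of $F_S$ on this set gives an optimal schedule.
\end{claim}

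\begin{proof}
Equation~\eqref{eq:riemann} follows from $2x_jy_j=x_j^2+y_j^2-y_{j-1}^2$. If $d_j-d_{j+1}>\nu\delta$, then $\nu>0$ and $x_j-x_{j+1}>\delta$, so the move is feasible. It changes $\sum_ix_id_i$ by at most
$$\delta\big(\bar\tau(y_{j+1})-\bar\tau(y_j)-2\nu(x_j-x_{j+1})+2\nu\delta\big)\leq2\delta(d_{j+1}-d_j+\nu\delta)<0.$$
For a minimizer, the $d_j$ are thus nondecreasing, and they are as small as possible.
\end{proof}

\subsection{Computational model}
In~\cite{DM}, the demand is a constant of the model, accessed at unit cost. Here it is part of the input, given by the list of its pieces. All inputs and outputs are rational, and we count bit operations of deterministic algorithms. The \emph{size} $N$ of an instance is $S$ plus the binary length of $C$, $\nu$, $T$, and $D(\cdot)$.

ETH asserts that, for some $s>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{sn})$. It implies that, for some $s_0>0$, 3-colorability of graphs with $n$ vertices cannot be decided in time $O(2^{s_0n})$~\cite{IPZ}. We write $x_+=\max(x,0)$, and ``quadratic'' means of degree at most two.

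\section{Main results}

The three theorems stated in this section are proved in Sections~\ref{sec:exact} and~\ref{sec:lower}.

\subsection{When an error is allowed}
Our main result is the following.

\begin{theorem}\label{thm:lower}
Assume ETH. There are constants $\gamma>0$ and $c_0$ such that:
\begin{itemize}
\item[(i)] no algorithm, given a nearly uniform instance of \Pave{} and $\rho\in(0,1)$, solves it within $\rho$ in time $O(N^{\gamma\log N}\rho^{-\gamma})$;
\item[(ii)] for each integer $c\geq c_0$, no algorithm solves all nearly uniform instances within $N^{-c}$ in time $O(N^{\gamma c})$.
\end{itemize}
\end{theorem}

In particular, no algorithm is polynomial in $N$ and $\log\frac1\rho$. The constant $\gamma$ given by the proof is small, and the hard instances are nearly saturated: $CS-D(T)\leq C/2$.

For comparison, here is a form of the discretization of~\cite{DM} in which the dependence on the demand is explicit.

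\begin{proposition}\label{prop:grid}
Nearly uniform instances can be solved within $\rho\in(0,1)$ with $O(S^4\rho^{-2})$ arithmetic operations and evaluations of $\bar\tau(\cdot)$, and hence in time $(N/\rho)^{O(1)}$.
\end{proposition}

\begin{proof}
Let $M$ be a positive integer and $\eta=C/M$. Minimize $F_S$ over the grid made of $0$ and of the points of $D(T)-\eta\Z$ in $(0,D(T)]$. Dynamic programming does so in $O(S^2M^2)$ operations. Rounding an unrestricted minimizer $\yy$ down to the grid gives a feasible $\yy'$ with
$$F_S(\yy')\leq\sum_jx'_j\varphi(y_j)=F_S(\yy)+\sum_{j<S}(y_j-y'_j)\big(\varphi(y_{j+1})-\varphi(y_j)\big)\leq F_S(\yy)+\eta\varphi(D(T)).$$
By Claim~\ref{cl:riemann}, the grid minimizer satisfies $d_j-d_{j+1}\leq\nu\eta$. Delaying the $j$th departure by $j\nu\eta$ yields a schedule with error at most $(T/D(T)+(S+2)\nu)\eta=O(S/M)$.
\end{proof}

\subsection{When an optimal schedule is required}
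The factor $N^{\gamma\log N}$ in Theorem~\ref{thm:lower} is also best possible, up to the value of $\gamma$.

\begin{theorem}\label{thm:exact}
For every piecewise affine demand and all $C$ and $\nu$, an optimal schedule of \Pave{} can be computed in time $N^{O(1)}S^{O(\log S)}$. If $C\geq D(T)$, the time is $N^{O(1)}$.
\end{theorem}

\begin{corollary}
Under ETH, deciding whether a piecewise affine instance of \Pave{} has a value at most a given rational number is neither polynomial nor NP-hard.
\end{corollary}

\begin{proof}
The reduction proving Theorem~\ref{thm:lower}(i) only needs answers to this decision problem. If it were NP-hard, Theorem~\ref{thm:exact} would solve 3-SAT in quasi-polynomial time.
\end{proof}

The same growth rate appears without any hypothesis. Let $W(t)$ be the least total waiting time achievable with the $S$ shuttles if the terminal closes at time $t$, that is, if $D(\cdot)$ is restricted to $[0,t]$.

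\begin{theorem}\label{thm:pieces}
For nearly uniform instances, $W(\cdot)$ is piecewise quadratic with at most $N^{O(1)}S^{O(\log S)}$ pieces. For infinitely many $S$, there is a nearly uniform instance with $N=S^{O(1)}$ for which $S^{\Omega(\log S)}$ pieces are needed.
\end{theorem}

\section{When an optimal schedule is required}\label{sec:exact}

\subsection{Least minimizers and their types}
The first lemma is an instance of a general principle~\cite{Top}. Sequences are compared coordinatewise.

\begin{lemma}\label{lem:lattice}
The function $F_j$ has a least minimizer $Y^j(y)$ on $\Y_j(y)$. It is nondecreasing in $y$, and each of its prefixes $(y_0,\ldots,y_i)$ is equal to $Y^i(y_i)$.
\end{lemma}

\begin{proof}
Let $\yy$ and $\yy'$ be minimizers for $y\leq y'$. Their minimum $\yy\wedge\yy'$ lies in $\Y_j(y)$ and their maximum $\yy\vee\yy'$ in $\Y_j(y')$. Since $\varphi(\cdot)$ is nondecreasing, each term $-y_{i-1}\varphi(y_i)$ is submodular, and so
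$$F_j(\yy\wedge\yy')+F_j(\yy\vee\yy')\leq F_j(\yy)+F_j(\yy').$$
Thus $\yy\wedge\yy'$ is a minimizer for $y$. With $y=y'$, this shows that the compact set of minimizers has a least element. With $y<y'$, it gives the monotonicity. Finally, a prefix of $Y^j(y)$ is a minimizer, and replacing it by $Y^i(y_i)$ gives a minimizer that is no larger.
\end{proof}

The function $\varphi(\cdot)$ has $O(N)$ affine pieces. Let $\V$ be the set of points of $[0,D(T)]$ of the form $v+iC$, with $v$ an endpoint of a piece and $i\in\Z_+$. A \emph{cell} is a point of $\V$ or an open interval between two consecutive points of $\V$. There are $O(NS)$ cells. The \emph{type} of a sequence records, for each $i$, the cell of $y_i$ and whether $x_i=0$, $0<x_i<C$, or $x_i=C$.

The sequences of type $\sigma$ form a set $\Pi_\sigma$ defined by affine equations and strict inequalities. On it, $F_j$ agrees with a quadratic polynomial $F_\sigma$. The equations, together with $y_j=y$, define an affine space $A_\sigma(y)$, whose direction $U_\sigma$ does not depend on $y$. We call $\sigma$ \emph{regular} if the Hessian of $F_\sigma$ is positive definite on $U_\sigma$. In this case, $F_\sigma$ has a unique minimizer $Y_\sigma(y)$ on each nonempty $A_\sigma(y)$. The map $Y_\sigma(\cdot)$ is affine, and linear algebra computes it from $\sigma$ in polynomial time.

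\begin{claim}\label{cl:regular}
If $Y^j(y)$ has type $\sigma$, then $\sigma$ is regular and $Y^j(y)=Y_\sigma(y)$.
\end{claim}

\begin{proof}
The point $Y^j(y)$ is a local minimizer of $F_\sigma$ on $A_\sigma(y)$. It is therefore stationary, and the Hessian is positive semidefinite on $U_\sigma$. If the Hessian vanished in a direction $v\neq0$ of $U_\sigma$, both $Y^j(y)\pm\delta v$ would be minimizers for small $\delta$, and $Y^j(y)$ would not be the least one.
\end{proof}

\subsection{The algorithm}
For $j=1,\ldots,S$, we compute the list of the types of all the $Y^j(y)$. Extend each type of the previous list by one step, in the $O(NS)$ possible ways, and keep the regular extensions as candidates. For a candidate $\sigma$, the values $y$ such that $Y_\sigma(y)$ exists and lies in $\Pi_\sigma$ form an interval $I_\sigma$ with rational endpoints.

By Lemma~\ref{lem:lattice} and Claim~\ref{cl:regular}, $Y^j(y)$ is one of the $Y_\sigma(y)$ with $y\in I_\sigma$. It is the one minimizing the pair $(F_j,\sum_iy_i)$ lexicographically. The winner can change only at an endpoint of some $I_\sigma$, or at a root of a nonzero difference of two of the quadratic functions of $y$ being compared. We sort these numbers, which are algebraic of degree at most two, and find the winner at each of them and between any two consecutive ones. The winners form the new list. This step is polynomial in $N$ and in the length of the previous list. At the end, we output the schedule given by $Y^S(D(T))$.

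\subsection{Proof of Theorem~\ref{thm:exact}}
It remains to bound the length of the lists. A \emph{shear} is a map of the plane of the form
$$\Phi(s)=s+\min(C,\ell(s))\,v,$$
where $\ell(\cdot)$ is an affine function whose level sets are nonvertical lines, and $v$ is parallel to these lines. Its inverse is the shear obtained by changing $v$ into $-v$.

Given shears $\Phi_1,\ldots,\Phi_n$, an \emph{orbit} is a sequence $s_0,\ldots,s_n$ with $s_i=\Phi_i(s_{i-1})$. Its \emph{itinerary} is the set of indices $i$ such that $\ell_i(s_{i-1})\geq C$, or equivalently $\ell_i(s_i)\geq C$. A list of orbits is \emph{ordered} if, for every $i$, the abscissa of $s_i$ is nondecreasing along the list.

Parametrize the orbits starting on a nonvertical line by the abscissa $t$ of $s_0$. An induction on $n$ shows the following property.
\begin{equation}\tag{$\ast$}\label{eq:star}
\mbox{The $t$ with a given itinerary form an interval, on which the orbit is affine in $t$.}
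\end{equation}

\begin{lemma}\label{lem:orbits}
For $n\geq1$, an ordered list of orbits starting on a common nonvertical line has at most $(2n)^{1+\log_2n}$ distinct itineraries.
\end{lemma}

\begin{proof}
Let $\psi(n)$ be the largest possible number of itineraries with at most $n$ shears. As $\psi(0)=1$, it is enough to prove $\psi(n)\leq2n\,\psi(\lfloor n/2\rfloor)$. Take an ordered list with pairwise distinct itineraries. Label each pair of consecutive orbits with the first index at which their itineraries differ, and fix a label $i$.

For a pair with label $i$, the points $s_0,\ldots,s_{i-1}$ are affine in $t$ between the two orbits, and the condition $\ell_i(s_{i-1})\geq C$ holds at exactly one end. Some convex combination of the two truncated orbits is thus an orbit of $\Phi_1,\ldots,\Phi_{i-1}$ ending on the line $\{\ell_i=C\}$. These new orbits, one for each pair with label $i$, form an ordered list. Their itineraries are distinct. Otherwise, by~\eqref{eq:star}, $\ell_i(s_{i-1})$ would be affine on an interval of parameters along which the condition $\ell_i(s_{i-1})\geq C$ changes twice.

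Cut the new orbits into two halves of at most $\lfloor n/2\rfloor$ steps. By~\eqref{eq:star}, the itinerary of the first half changes at most $\psi(\lfloor n/2\rfloor)-1$ times along the list. The same holds for the second half, which, read backwards, is an orbit of shears starting on the nonvertical line $\{\ell_i=C\}$. Hence at most $2\psi(\lfloor n/2\rfloor)-1$ pairs have label $i$. Summing over $i$ gives the inequality.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that all slopes of $\varphi(\cdot)$ are positive. Then the domain of $V_j(\cdot)$ splits into $N^{O(1)}S^{O(\log S)}$ intervals on which the type of $Y^j(y)$ is constant. If $C\geq D(T)$, then $N^{O(1)}$ intervals suffice.
\end{lemma}

\begin{proof}
By monotonicity, the domain splits into $O(NS^2)$ intervals on which the cells of all coordinates of $Y^j(y)$ are constant. Fix one that is not a single point. Let $i_0<j$ be the last index with $y_{i_0}\in\V$. The prefix ending at $i_0$ is constant, by Lemma~\ref{lem:lattice}. For $i>i_0$, write $\varphi(u)=a_i+b_iu$ on the cell of $y_i$.

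Since $y_{i_0+1}\notin\V$, we have $0<x_{i_0+1}<C$. No later load is zero: if $x_i$ were the first such load, slightly decreasing $y_{i-1}$ would decrease $F_j$. If $C\geq D(T)$, no later load is equal to $C$ either, and we are done.

In general, the Karush--Kuhn--Tucker conditions provide multipliers $\mu_i\geq0$ for $i_0<i\leq j$, with $\mu_i=0$ when $x_i<C$, such that the numbers $p_i=\varphi(y_i)+b_ix_i+\mu_i$ satisfy $p_{i-1}=\varphi(y_i)+\mu_i$ for $i\geq i_0+2$. For these indices, we get
$$x_i=\min\left(C,\frac{p_{i-1}-a_i-b_iy_{i-1}}{b_i}\right)\qquad\mbox{and}\qquad(y_i,p_i)=(y_{i-1},p_{i-1})+x_i\,(1,b_i).$$
The points $(y_i,p_i)$ with $i>i_0$ thus form an orbit of shears that do not depend on $y$. As $\mu_{i_0+1}=0$, this orbit starts on a fixed nonvertical line. Its itinerary determines the type, and the orbits are ordered by $y$. Lemma~\ref{lem:orbits} and~\eqref{eq:star} conclude the proof.
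\end{proof}

This proves Theorem~\ref{thm:exact} when the slopes of $\varphi(\cdot)$ are positive. Otherwise, run the algorithm with $\varphi(y)+\delta y$ in place of $\varphi(y)$, where $\delta=2^{-N^c}$ for a large constant $c$. Let $\sigma$ be the type of the resulting minimizer.

The space $U_\sigma$ has a basis of $0/1$ vectors, in which the Hessian of the unperturbed $F_\sigma$ has polynomial length. A negative eigenvalue would have absolute value at least $2^{-N^{O(1)}}$, independently of $c$, and would survive the perturbation. So $F_\sigma$ is convex on the closure of $\Pi_\sigma\cap A_\sigma(D(T))$. We minimize it there, using that rational convex quadratic programs are exactly solvable in polynomial time~\cite{KTK}. On this closure, $F_S\leq F_\sigma$ by lower semicontinuity. The minimum $v$ thus satisfies
$$V_S(D(T))\leq v\leq V_S(D(T))+\delta D(T)^2.$$
Both $v$ and, by Claim~\ref{cl:regular}, $V_S(D(T))$ are rational numbers of length $N^{O(1)}$, independently of $c$. They are therefore equal, and the point found is optimal.\qed

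\section{When the demand is nearly uniform}\label{sec:lower}

\subsection{Chains}
From now on, $L\geq1$ and $k\geq\max(100,5^{L+1})$ are integers, and $P=k^6$.

A \emph{chain} is a path whose nodes carry real variables and whose edges are called \emph{links}. The \emph{increment} $w$ of a link is its right variable minus its left variable. Each link has a \emph{stiffness} $\kappa>0$ and is of one of two kinds.
\begin{itemize}
\item A \emph{free} link costs $\kappa w^2$.
\item A \emph{one-way} link requires $w\geq0$ and costs $\kappa w^2+\beta w$, for some $\beta\in\R$.
\end{itemize}
A node may also carry a \emph{potential}, that is, a cost depending on its own variable. A \emph{configuration} $\xi$ is an assignment satisfying the one-way requirements. Its last variable is $\xend$, and its total cost in a chain $B$ is $B(\xi)$.

We often use the \emph{series rule}: consecutive free links of stiffnesses $\kappa_i$, with no potential between them, cost at least as much as a single free link of stiffness $(\sum_i1/\kappa_i)^{-1}$. Equality holds for suitable inner values lying between the two outer ones.

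A \emph{triple} is a one-way link of stiffness $\kappa$ between two free links of stiffness $\kappa/P$, with no potential on the two inner nodes. A chain is \emph{padded} if its links can be partitioned into triples and further free links, called \emph{plain}.

A \emph{wave} is a nonnegative, continuously differentiable, piecewise quadratic function $f$ on $\R$ with an integer period at most $k$, at most $k$ breakpoints per period, and $|f''|\leq k^3$. It is given by rational data of length $k^{O(1)}$.

Both lower bounds rest on the next two lemmas, whose proofs occupy Section~\ref{sec:proofs}. The first one imitates waves over a very long interval, using only quadratic potentials.

\begin{lemma}\label{lem:waves}
Let $\Psi$ be a sum of $m\leq L^2$ waves. In time $k^{O(1)}$, one can compute $k$ padded chains with quadratic potentials and with variables restricted to $[-k^L,k^L]$, such that:
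\begin{itemize}
\item[(a)] every configuration of each chain costs at least $\min(\Psi(\xend),1)-\frac1{100}$;
\item[(b)] for every $x\in[0,k^L/2]$, all but at most $8mL$ of the chains have a configuration of cost $\Psi(x)$ with $\xend=x$;
\item[(c)] each chain has at most $2k^4$ links, all of stiffness at least $1$, and all coefficients of nonconstant terms are at most $k^{O(L)}$ in absolute value.
\end{itemize}
\end{lemma}

The second one turns such a chain into a demand.

\begin{lemma}\label{lem:embed}
Suppose that $k\geq k_0$, for a suitable constant $k_0\geq100$. Let $B$ be one of the chains of Lemma~\ref{lem:waves}, and let $B^*(x)$ be its least cost subject to $\xend=x$. In time $k^{O(1)}$, one can compute a nearly uniform instance with $S>k$, and rational numbers $g_0$ and $\chi\geq k^{-O(L)}$, such that
\begin{equation}\label{eq:gap}
\min B\leq\frac{OPT-g_0}\chi\leq\min B+\frac1{50}.
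\end{equation}
Moreover, there are an index $J$ with $J\geq k$ and $JC\leq D(T)$, a nonconstant affine map $y(\cdot)$, and a quadratic polynomial $q(\cdot)$, such that for all $x\in[-k^L,k^L]$
\begin{equation}\label{eq:prefix}
B^*(x)\leq\frac{V_J(y(x))}{\chi D(T)}-q(x)\leq B^*(x)+\frac1{100}.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
Consider a graph with $n$ vertices and an integer $L$ with $2\leq L\leq\sqrt n$. Split the vertices into $L$ groups of size at most $\lceil n/L\rceil$. Let $p_1<\cdots<p_L$ be the first $L$ primes larger than $3^{\lceil n/L\rceil}$. Bertrand's postulate gives $p_L\leq2^L3^{\lceil n/L\rceil}$. We set
$$k=k_0\,5^{L+1}p_L^2=2^{O(n/L)}.$$
Map the residues modulo $p_i$ onto the assignments of three colors to the $i$th group. Every integer then encodes an assignment of colors to the whole graph. By the Chinese remainder theorem, every assignment is encoded by an integer of $[0,k^L/2]$. For $i<j$, let $Z_{ij}$ be the set of integers that give a monochromatic edge inside the union of groups $i$ and $j$. This set has period $p_ip_j$.

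Define $\Theta(x)$ to be $2-64x^2$ if $|x|\leq\frac18$, and $64(\frac14-|x|)_+^2$ otherwise. The functions
$$f_0(x)=2-\sum_{z\in\Z}\Theta(x-z)\qquad\mbox{and}\qquad f_{ij}(x)=\sum_{z\in Z_{ij}}\Theta(x-z)$$
are waves, and there are $m\leq L^2$ of them. Let $\Psi$ be their sum. If the graph is 3-colorable, then $\Psi$ vanishes at an integer of $[0,k^L/2]$. Otherwise $\Psi\geq1$ everywhere: either $x$ is at distance at least $\frac18$ from $\Z$ and $f_0(x)\geq1$, or it is within $\frac18$ of some $Z_{ij}$ and $f_{ij}(x)\geq1$.

Lemmas~\ref{lem:waves} and~\ref{lem:embed} produce $k$ nearly uniform instances, with sizes $k\leq N\leq k^{O(1)}$. Note that $8mL\leq8L^3<k$. If the graph is 3-colorable, one of the instances thus satisfies $OPT\leq g_0+0.02\chi$. If it is not, they all satisfy $OPT\geq g_0+0.99\chi$. Let $c_1$ be an integer constant such that $\rho=k^{-c_1L}$ is always at most $\chi/2$. Solving the instances within $\rho$, and evaluating the schedules obtained, decides 3-colorability.

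For (i), take $L=\lfloor\sqrt n\rfloor$. Then $N=2^{O(\sqrt n)}$ and $1/\rho=2^{O(n)}$, so the total time is $2^{O(\gamma n+\sqrt n)}$.

For (ii), take $L=\lfloor c/c_1\rfloor$ and $n\geq L^2$. Then $N^{-c}\leq\rho$ and $N^{\gamma c}\leq k^{O(\gamma L)}$, so the total time is $2^{O(\gamma n+n/L)}$.

The constants in these exponents depend neither on $\gamma$ nor on $c$. For $\gamma$ small and $c_0$ large, both times are $O(2^{s_0n})$, which contradicts ETH.\qed

\subsection{Proof of Theorem~\ref{thm:pieces}}
By Claim~\ref{cl:riemann}, we have
$$W(t)=V_S(D(t))-\nu D(t)^2-\int_0^{D(t)}\bar\tau(y)\,dy.$$
The numbers of quadratic pieces of $W(\cdot)$ and $V_S(\cdot)$ thus differ by $O(N)$. The upper bound follows from Claim~\ref{cl:regular} and Lemma~\ref{lem:count}.

For the lower bound, take $L$ large, $k=5^{L+1}$, and $\Psi=f_0$. Since $8L\leq k/2$, averaging in Lemma~\ref{lem:waves}(b) gives a chain with $B^*(x)\leq0$ for at least $k^L/4$ integers $x$. The middle term of~\eqref{eq:prefix} is at most $0.01$ at these integers, and at least $0.99$ at the half-integers. An interval on which it is quadratic contains at most two of these integers. Hence $V_J(\cdot)$ has at least $k^L/8=k^{\Omega(\log k)}$ pieces. The required instance has $J$ shuttles, and its demand is stopped when it reaches $JC$.\qed

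\section{Proofs of the lemmas of Section~\ref{sec:lower}}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:waves}}
We first explain how to make a quadratic polynomial periodic.

\begin{claim}\label{cl:cap}
Let $q$ be quadratic, with $|q'|\leq M$ and $|q''|\leq M$ on $[-\frac12,\frac12]$. There is a continuously differentiable, piecewise quadratic function $\hat q$ of period $1$, with at most five breakpoints per period and $|\hat q''|\leq5k^2M$, such that for $|x|\leq\frac12$:
$$\hat q(x)\geq q(x);\qquad\hat q(x)=q(x)\mbox{ if }|x|\leq\tfrac12-\tfrac2k;\qquad\hat q(x)\geq q(x)+M\mbox{ if }|x|\geq\tfrac12-\tfrac1k.$$
\end{claim}

\begin{proof}
On $[\frac12-\frac2k,\frac12]$, put $t=k(x-\frac12)+2\in[0,2]$, and add $\alpha t^2-\alpha'(t-1)_+^2$ to $q$, where
$$A=4M+q(0)-q(\tfrac12),\qquad\alpha'=A+q'(\tfrac12)/k,\qquad\alpha=(A+\alpha')/4.$$
At $x=\frac12$, the sum has value $q(0)+4M$ and derivative $0$. Since $A\in[3.5M,4.5M]$, both $\alpha$ and $\alpha'-\alpha$ lie in $[M,2.3M]$. The added term is thus nonnegative on $[0,1]$, and concave on $[1,2]$ with end values at least $M$. The same construction at $-\frac12$ gives the same value and derivative, so the function extends periodically.
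\end{proof}

The next claim is the heart of the construction. It replaces a potential having $k^2$ breakpoints per period by five potentials having five breakpoints per period. The breakpoints are moved to one-way links by Legendre duality. Since a link only sees an increment, the same links serve all periods.

\begin{claim}\label{cl:gadget}
Let $f$ be continuously differentiable and piecewise quadratic, with period $\Omega$, at most $k^2$ breakpoints per period, and $|f''|\leq\Lambda$, where $\Lambda>0$. Let $K=k^{12}\Lambda$, and let $\ZZ$ be a translate of $\Omega\Z$. There is a padded chain $\Gamma$ with $6k^2+6$ links and five potentials, with first variable $s$, middle variable $x$, and last variable $t$, such that the following hold.
\begin{itemize}
\item[(1)] Every configuration costs at least
$$f(x)+\min\big(K(x-s)^2+K(t-x)^2,\;K\Omega^2/k^3\big).$$
\item[(2)] If $s,x,t$ lie in an interval at distance at least $3\Omega/k$ from $\ZZ$, they extend to a configuration of cost exactly $f(x)+K(x-s)^2+K(t-x)^2$. Each other variable of it is within $\Omega/k^3$ of $s$ or $t$.
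\item[(3)] The potentials are continuously differentiable and piecewise quadratic, with period $\Omega$, at most five breakpoints per period, and second derivatives bounded by $k^3K$. On each interval at distance at least $2\Omega/k$ from $\ZZ$, they are quadratic, with derivatives bounded by $2K\Omega$.
\item[(4)] The links incident to a potential are plain. All stiffnesses lie in $[K,k^{12}K]$, and $|\beta|\leq K\Omega$ for all one-way links. The infima of the costs of the individual links and potentials add up to at least $\min f-K\Omega^2$.
\end{itemize}
\end{claim}

\begin{proof}
Dividing the variables by $\Omega$ and the costs by $\Omega^2$ preserves stiffnesses and second derivatives. After a translation, we may thus assume $\Omega=1$ and $\ZZ=\frac12+\Z$. On $[-\frac12,\frac12]$, the function $f$ is a quadratic polynomial plus $\sum_{i=1}^{k^2}\lambda_i(x-c_i)_+^2$, with $|c_i|\leq\frac12$ and $|\lambda_i|\leq\Lambda$.

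\smallskip\noindent\emph{Two runs of links.}
Given weights $\mu_i\in[\Lambda,3\Lambda]$ and thresholds $\theta_i\in[-\frac12,\frac12]$, a \emph{run} consists of $k^2$ triples placed between two plain links of stiffness $K^2/\Lambda$. The $i$th one-way link costs $K^2w^2/\mu_i+2K\theta_iw$. For a real number $p$, subtract from the cost of the run $2Kp$ times its total increment, and minimize link by link. The minimum is $-H(p)$, where
$$H(p)=2\Lambda p^2+\sum_i\mu_i\big((p-\theta_i)_+^2+2Pp^2\big).$$
The optimal increments are $\mu_i(p-\theta_i)_+/K$ on the one-way links, $P\mu_ip/K$ on their neighbours, and $\Lambda p/K$ on the plain links. If $|p|\leq\frac12$, their absolute values add up to at most $k^{-3}$. With $E=k^9\Lambda=K/k^3$, we have $0\leq H(p)\leq E\max(1,p^2)$ for all $p$, and $|H'|,|H''|\leq E$ on $[-\frac12,\frac12]$.

The first run has weights $2\Lambda$ and thresholds $c_i$. The second one has weights $2\Lambda+\lambda_i$ and thresholds $-c_i$. Let $H_1$ and $H_2$ be the corresponding functions. Since $(x-c_i)_+^2+(c_i-x)_+^2=(x-c_i)^2$, the function
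$$R(x)=f(x)+H_1(x)+H_2(-x)$$
is a single quadratic polynomial on $[-\frac12,\frac12]$. There, it satisfies $R\geq f$ and $|R'|,|R''|\leq\Lambda+2E\leq2K$. (We used that $f'$ vanishes somewhere in each period.) Let $q_\pm(x)=\pm Kx^2$, and apply Claim~\ref{cl:cap} with $M=2K$ to $R$, $q_+$, and $q_-$.

\smallskip\noindent\emph{The chain.}
The first run goes from $s$ to a variable $s'$, and the second run from a variable $t'$ to $t$. Two plain links of stiffness $K$ join $s'$ to $x$ and $x$ to $t'$. The potentials are
$$\hat q_+(s),\quad\hat q_-(s'),\quad\hat R(x),\quad\hat q_-(t'),\quad\hat q_+(t).$$
Property (3) and the first two sentences of (4) hold by construction. The last sentence of (4) holds because $\hat q_+\geq0$, $\hat q_-\geq-K/4$, $\hat R\geq f$, and each of the $2k^2$ one-way links costs at least $-\Lambda$.

\smallskip\noindent\emph{Its cost.}
Let $n_s$ and $n_t$ be integers nearest to $s$ and $t$. We have $\hat q_+(s)\geq K(s-n_s)^2$, and $\hat q_-(s')\geq-K(s'-n)^2$ for every integer $n$. Therefore
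$$\hat q_+(s)+\hat q_-(s')+K(x-s')^2\geq K(x-s)^2-2K(x-n_s)(s'-s),$$
and in the same way
$$\hat q_+(t)+\hat q_-(t')+K(t'-x)^2\geq K(t-x)^2-2K(n_t-x)(t-t').$$
Adding the costs of the runs and $\hat R(x)$, we obtain
\begin{equation}\label{eq:key}
\Gamma\geq K(x-s)^2+K(t-x)^2+\hat R(x)-H_1(x-n_s)-H_2(n_t-x).
\end{equation}

Suppose first that $x$ is at distance at least $\frac1k$ from $\ZZ$, and that $|x-s|$ and $|t-x|$ are smaller than $\frac1k$. Then $n_s=n_t$ is the integer nearest to $x$, and the last three terms of~\eqref{eq:key} add up to at least $f(x)$. This gives (1) in this case.

In all cases, $H_1(x-n_s)\leq E(1+2(x-s)^2)$, and similarly for $H_2$. Thus
$$\Gamma\geq\hat R(x)+(K-2E)\big((x-s)^2+(t-x)^2\big)-2E.$$
Outside the first case, either $\hat R(x)\geq f(x)+2K$, or one of the two squares is at least $k^{-2}$. So $\Gamma\geq f(x)+K/k^2-4E\geq f(x)+K/k^3$, and (1) is proved.

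Under the assumption of (2), the variables $s,x,t$ have the same nearest integer $n$. Give the runs their optimal increments for $p=x-n$ and $p=n-x$ respectively. Then $s'$ and $t'$ are within $\frac12-\frac2k$ of $n$. All five potentials agree with their quadratic formulas, so~\eqref{eq:key} is an equality, and its last three terms add up to $f(x)$.
\end{proof}

\subsubsection*{The construction}
Let $K_\ell=k^{15\ell}$. We build one chain for each $a\in\{0,\ldots,k-1\}$, in stages $0,1,\ldots,L+1$. Until the end, the variables range over $\R$. At stage $0$, the chain has $m+1$ plain links of stiffness $k^{12}$, and its $m$ inner nodes carry the waves.

We maintain the following invariant. After stage $\ell$, each potential has period $\omega k^\ell$, where $\omega$ is the period of the wave from which it descends. It has at most $k$ breakpoints per period and a second derivative bounded by $k^3K_\ell$. Its node lies between two plain links of stiffness at most $k^{12}K_\ell$.

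At stage $\ell\geq1$, all potentials are treated simultaneously. Using the series rule, split off a link of stiffness $K_\ell$ on each side of each potential $f$. What remains of a plain link has inverse stiffness at least $(k^3-2)/K_\ell$, and hence stiffness at most $K_\ell$. Regard $f$ as a function of period $\Omega=\omega k^\ell$, with at most $k^2$ breakpoints per period. Replace $f$ and its two new links by the chain $\Gamma$ of Claim~\ref{cl:gadget}, taking $\Lambda=k^3K_{\ell-1}$, so that $K=K_\ell$, and
$$\ZZ=\Omega\left(\tfrac ak+\Z\right)\quad\mbox{if }\ell\leq L,\qquad\qquad\ZZ=\Omega\left(\tfrac12+\Z\right)\quad\mbox{if }\ell=L+1.$$
Properties (3) and (4) preserve the invariant. Note that $k^\ell\leq\Omega\leq k^{\ell+1}$. At the last stage, $[-k^L,k^L]$ is at distance at least $4\Omega/k$ from $\ZZ$. The final potentials are therefore quadratic on this interval, to which we now restrict the variables.

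\subsubsection*{Property (c) and the running time}
At most $m(1+5+\cdots+5^L)\leq k^2/4$ chains $\Gamma$ are inserted, so there are at most $2k^4$ links. The bounds on the coefficients follow from (3) and (4). Write the data of each potential over a common denominator. Passing to one of its five children multiplies the binary length of each number by at most a constant, and adds $O(L\log k)$. All lengths thus remain $2^{O(L)}k^{O(1)}=k^{O(1)}$.

\subsubsection*{Property (a)}
The waves are $k^4$-Lipschitz, and $m\leq k$. At stage $0$, a configuration therefore costs at least
$$\Psi(\xend)+\sum_{\mathrm{links}}\big(k^{12}w^2-k^5|w|\big)\geq\Psi(\xend)-\frac{k+1}{4k^2}\geq\Psi(\xend)-\frac1{100}.$$
It is enough to show that a configuration after stage $\ell$ costs at least $1$, or at least as much as its restriction to the previous chain. If the minimum in (1) is attained by its first argument for each $\Gamma$ inserted at stage $\ell$, the series rule gives the second alternative.

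Otherwise, each of these chains costs at least $\min f$, and one of them exceeds this bound by at least $K_\ell k^{2\ell-3}=K_{\ell-1}k^{2\ell+12}$. By (4), the infima of the individual costs in the previous chain add up to at least
$$-\sum_{i=1}^{\ell-1}k^2K_ik^{2i+2}\geq-2K_{\ell-1}k^{2\ell+2}.$$
The total cost is then at least $1$.

\subsubsection*{Property (b)}
Fix $x\in[0,k^L/2]$. For a given wave and a given stage $\ell\leq L$, at most $8$ values of $a$ put $x$ at distance less than $4\Omega/k$ from $\ZZ$. Discard these at most $8mL$ values. For any other $a$, we claim that after stage $\ell$ there is a configuration of cost $\Psi(x)$, with $\xend=x$ and with all variables within $2k^{\ell-2}$ of $x$.

At stage $0$, set all variables to $x$. At stage $\ell$, give the nodes created by splitting their optimal values in the series rule. All variables are then within $2k^{\ell-3}\leq\Omega/k$ of $x$, so (2) applies to every $\Gamma$. The cost is unchanged, and the distance to $x$ grows by at most $\Omega/k^3\leq k^{\ell-2}$. This proves the claim. At the end, all variables lie in $[-k^L,k^L]$.\qed

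\subsection{Proof of Lemma~\ref{lem:embed}}
The variables of the chain will be, up to affine changes, the cumulative numbers of empty seats. A one-way link will be a capacity constraint. The slopes of the demand will be forced by the stiffnesses, so we first make the stiffnesses vary slowly.

\subsubsection*{Smoothing the stiffnesses}
By a common increasing affine change, let the variables range over $[0,1]$. The stiffnesses remain at least $1$. Let $h=k^{O(L)}$ be an integer bounding $P$ and the absolute values of all coefficients of nonconstant terms. Since $5^L\leq k$, we have $\log h=O(\log^2k)$. Set $\zeta=P/(P-1)$ and $\kappa^*=2P^2h$.

For $1\leq\kappa\leq\kappa^*$, let $e\geq0$ be the least integer with $\kappa\zeta^e\geq\kappa^*$. The \emph{ramp from $\kappa$} consists of free links of stiffnesses $\kappa,\kappa\zeta,\ldots,\kappa\zeta^{e-1}$, followed by $P$ free links of stiffness $\kappa\zeta^e$. It has $O(P\log h)$ links. Since $\sum_{i<e}\zeta^{-i}+P\zeta^{-e}=P$, it is equivalent to one free link of stiffness $\kappa/P$. We modify $B$ as follows.
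\begin{itemize}
\item In a triple whose one-way link has stiffness $\kappa$, each free link is replaced by a ramp from $\kappa$, starting at the one-way link.
\item A plain link of stiffness $\kappa$ is replaced by two ramps from $2P\kappa$, starting at a common middle node.
\item At each end of $B$, we attach free links of stiffnesses $\kappa^*,\kappa^*/\zeta,\kappa^*/\zeta^2,\ldots$, stopping at the first value that is at most $\frac1{100}$. The outermost variable is fixed to $0$.
\end{itemize}
Call the new chain $\tilde B$, and its variables $\xi_0=0,\xi_1,\ldots,\xi_{S-1},\xi_S=0$. This defines $S$, and $S=O(k^4P\log h)$. Let $J$ be the index of the last node of $B$, so that $k\leq J<S$. Each attached tail has a least cost in $[0,\frac1{100}]$, as one sees by stretching only its outermost link. Hence
\begin{equation}\label{eq:tails}
\min B\leq\min\tilde B\leq\min B+\tfrac1{50}.
\end{equation}

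Let $\kappa_j$ be the stiffness of link $j$, which joins $\xi_{j-1}$ to $\xi_j$. Let $a_j$ be the coefficient of $\xi_j^2$ in the potential of node $j$, or $0$ if there is none. By construction:
\begin{itemize}
\item $\zeta^{-1}\leq\kappa_{j+1}/\kappa_j\leq\zeta$;
\item $|a_j|\leq P^{-2}\min(\kappa_j,\kappa_{j+1})$, as the links next to a potential have stiffness at least $\kappa^*$;
\item if link $j$ is one-way, then $\kappa_{j+1}=\kappa_j$ and $a_j=0$.
\end{itemize}

\subsubsection*{Changing the variables}
The part of degree two of $\tilde B$ is $\sum_{j=1}^{S-1}(\alpha_j\xi_j^2-2\kappa_j\xi_{j-1}\xi_j)$, where $\alpha_j=\kappa_j+\kappa_{j+1}+a_j>0$. For $1\leq j<S$, define
$$u_j=\prod_{i=1}^j\frac{\alpha_i}{2\kappa_i}\qquad\mbox{and}\qquad b_j=\frac{\alpha_j}{u_j^2},$$
and let $u_0=1$. Then $b_ju_ju_{j-1}=2\kappa_j$. Moreover, $u_j=u_{j-1}$ when link $j$ is one-way.

We have $\alpha_i=2\sqrt{\kappa_i\kappa_{i+1}}\,(1+O(P^{-2}))$ and $SP^{-2}=O(1/k)$. The product defining $u_j$ thus telescopes up to a small error:
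\begin{equation}\label{eq:slopes}
u_j^2=\frac{\kappa_{j+1}}{\kappa_1}\big(1+O(1/k)\big),\qquad b_j=b\,\big(1+O(1/k)\big),\qquad\mbox{where }b=2\kappa_1\in\left[\tfrac1{100},\tfrac1{50}\right].
\end{equation}

Let $o_1=0$. For $2\leq j<S$, let $o_j=o_{j-1}$ if link $j$ is one-way, and $o_j=o_{j-1}+u_{j-1}$ otherwise. Put
$$z_j=o_j+u_j\xi_j,\qquad I_j=[o_j,o_j+u_j],\qquad z_0=0,\qquad z_S=\Delta=o_{S-1}+u_{S-1}.$$
Across a one-way link, the two intervals coincide. Across a free link, the second starts where the first ends. The configurations of $\tilde B$ thus correspond exactly to the nondecreasing sequences $z$ with $z_j\in I_j$ for $1\leq j<S$. In these variables, $\tilde B$ is a polynomial of the form
$$Q(z)=\sum_{j=1}^{S-1}\big(b_jz_j(z_j-z_{j-1})+e_jz_j\big)+\mbox{constant}.$$
Let $G$ be an integer bounding the absolute values of its partial derivatives on $[0,\Delta]^{S-1}$. By~\eqref{eq:slopes}, the numbers $\Delta$ and $|e_j|$ are at most $h^{O(1)}$, and we can take $G\leq h^{O(1)}$.

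\subsubsection*{The Riemann sum}
We first work with an auxiliary capacity $\tilde C\geq2\Delta$ and a total load $S\tilde C-\Delta$. Set $t_1=b\tilde C$ and $t_{j+1}=t_j+b_j\tilde C+e_j$. Define $\tilde\varphi(0)=0$, $\tilde\varphi(S\tilde C-\Delta)=t_S$, and
$$\tilde\varphi(j\tilde C-z)=t_j-b_jz+\frac{2G}{\tilde C}\operatorname{dist}(z,I_j)\qquad\mbox{for }1\leq j<S\mbox{ and }z\in[0,\Delta].$$
Interpolate affinely on the $S$ remaining intervals, each of length $\tilde C-\Delta$. Every slope of $\tilde\varphi(\cdot)$ differs from $b$ or from some $b_j$ by at most $h^{O(1)}/\tilde C$. We take for $\tilde C$ a large constant power of $h$, so that all slopes are $b(1+O(1/k))$.

Write $y_j=j\tilde C-z_j$. The loads are $x_j=\tilde C-(z_j-z_{j-1})$. They all lie in $[0,\tilde C]$ if and only if $0=z_0\leq\cdots\leq z_S=\Delta$, and then they are at least $\tilde C/2$. Expanding, and using $t_{j+1}-t_j-b_j\tilde C=e_j$, we find a constant $F_0$ such that
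\begin{equation}\label{eq:expand}
\sum_{j=1}^Sx_j\tilde\varphi(y_j)=F_0+Q(z)+\sum_{j=1}^{S-1}\frac{2Gx_j}{\tilde C}\operatorname{dist}(z_j,I_j).
\end{equation}
Projecting each $z_j$ on $I_j$ keeps the sequence nondecreasing. It increases $Q$ by at most $G\sum_j\operatorname{dist}(z_j,I_j)$, and it cancels the last sum, which is at least as large. The minimum of~\eqref{eq:expand} is therefore $F_0+\min\tilde B$.

Now fix $z_J\in I_J$, and keep only the first $J$ terms of the left-hand side of~\eqref{eq:expand}. The removed terms do not involve $z_1,\ldots,z_{J-1}$, and neither does the right tail of $\tilde B$. The truncated sum is thus the cost of $\tilde B$ without its right tail, plus the distance terms with $j<J$, plus a quadratic function of $z_J$. By the same projection, its minimum is this quadratic function plus a number in $[B^*(x),B^*(x)+\frac1{100}]$, where $x\in[-k^L,k^L]$ is the value of $\xend$ corresponding to $z_J$.

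\subsubsection*{The demand}
Let $C=C_0$, $\nu=\nu_0$, and $\vartheta=(1/r+2\nu)/b$. Set
$$\varphi(y)=\vartheta\,\frac C{\tilde C}\,\tilde\varphi\left(\frac{\tilde Cy}C\right)\qquad\mbox{and}\qquad\bar\tau(y)=\varphi(y)-2\nu y.$$
The function $\bar\tau(\cdot)$ is continuous, vanishes at $0$, and has slopes $(1+O(1/k))/r$. Let $D(\cdot)$ be its inverse. For $k_0$ large, the instance is nearly uniform, and $D(T)=(S-\Delta/\tilde C)\,C$ lies in $[(S-\frac12)C,SC]$.

This rescaling multiplies the Riemann sums by $\vartheta(C/\tilde C)^2$. We set
$$\chi=\frac{\vartheta\,(C/\tilde C)^2}{D(T)}\geq k^{-O(L)}\qquad\mbox{and}\qquad g_0=\chi F_0-\nu D(T)-\frac1{D(T)}\int_0^{D(T)}\bar\tau(y)\,dy.$$
Claim~\ref{cl:riemann} gives $OPT=g_0+\chi\min\tilde B$, and~\eqref{eq:gap} follows from~\eqref{eq:tails}. The statement on the truncated sum becomes~\eqref{eq:prefix}.

Finally, $S=k^{O(1)}$, and every number above comes from the data of $B$ through a bounded number of rounds of quotients, and of sums and products of $k^{O(1)}$ terms. The instance is thus computed in time $k^{O(1)}$.\qed

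\begin{thebibliography}{99}

\bibitem{Bach} F.~Bach. Submodular functions: from discrete to continuous domains. \emph{Mathematical Programming}, 175, 2019.

\bibitem{BNW} S.~Burer, K.~Natarajan, and R.~Willemsen. On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. arXiv:2504.03996, revised 2026.

\bibitem{Car} P.~J. Carstensen. \emph{The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan, 1983.

\bibitem{DM} L.~Daudet and F.~Meunier. Minimizing the waiting time for a one-way shuttle service. arXiv:1706.01733, 2017.

\bibitem{DPK} A.~Del Pia and A.~Khajavirad. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595, 2026.

\bibitem{Fan} W.~Fan. Revisit the scheduling problem in Hurdle, V.F., 1973: A novel mathematical solution approach and two extensions. arXiv:2008.03925, 2020.

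\bibitem{FHS} L.~Foschini, J.~Hershberger, and S.~Suri. On the complexity of time-dependent shortest paths. \emph{Algorithmica}, 68, 2014.

\bibitem{Gus} D.~Gusfield. \emph{Sensitivity analysis for combinatorial optimization}. PhD thesis, University of California, Berkeley, 1980.

\bibitem{Hur} V.~F. Hurdle. Minimum cost schedules for a public transportation route, I: Theory. \emph{Transportation Science}, 7, 1973.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 2001.

\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20, 1980.

\bibitem{MV} N.~Megiddo and U.~Vishkin. On finding a minimum dominating set in a tournament. \emph{Theoretical Computer Science}, 61, 1988.

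\bibitem{New} G.~F. Newell. Dispatching policies for a transportation route. \emph{Transportation Science}, 5, 1971.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. \emph{Journal of Computer and System Sciences}, 53, 1996.

\bibitem{SM} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{Proceedings of the 5th ACM Symposium on Theory of Computing}, 1973.

\bibitem{Top} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 1978.

\end{thebibliography}

\end{document}
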